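# Consistency of Data-driven Histograms with Curved Cells: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the growth condition of Lugosi and Nobel can be dropped for histograms with curved cells. The cells are images of subsets of a cube under maps of bounded volume distortion, drawn from a fixed family that is definable in an o-minimal structure. Other cells may occur if their total probability tends to zero. The observations are assumed to have a density.

If the structure is polynomially bounded, as in the semialgebraic and globally subanalytic cases, then every such scheme with $o(n)$ shrinking cells gives strongly consistent density estimates and classification rules, in every dimension. In every other o-minimal structure this fails in dimension four and higher, where $n/\log n$ is the threshold for the number of cells. The bound on distortion cannot be omitted, even for semialgebraic cells.

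*Key Words:* Partitioning rules, histogram density estimation, histogram classification, metric entropy, o-minimal structures.

## 1 Introduction

A data-driven histogram uses one sample both to choose a partition and to estimate the probabilities of its cells. When the partition is fixed in advance, $o(n)$ shrinking cells are enough for consistency (see Devroye and Györfi (1985)). A basic question is whether more is needed when the data choose the cells.

Following Gordon and Olshen (1978), Breiman, Friedman, Olshen and Stone (1984), and Zhao, Krishnaiah and Chen (1990), a general sufficient condition was given by Lugosi and Nobel (1996): the available partitions should divide $n$ points in only $e^{o(n)}$ ways. For intervals and for Gessaman's blocks they showed that this costs nothing. For $m$ cells from a general Vapnik-Chervonenkis class, the usual count leads to the requirement $m\log n=o(n)$. Similar logarithms appear in later bounds for multivariate histograms, such as those of Diakonikolas, Li and Schmidt (2018). For unions of overlapping sets a logarithm is unavoidable (Csikós, Mustafa and Kupavskii (2019)).

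Cells described by a formula of fixed length are naturally studied through o-minimal structures. Families definable in such a structure have finite Vapnik-Chervonenkis dimension (Laskowski (1992)). For related bounds on neural networks, see Karpinski and Macintyre (1997) and Kratsios *et al.* (2026). Finiteness of this dimension does not distinguish between o-minimal structures, and it takes no account of the disjointness of cells.

This paper shows that consistency of histograms does distinguish between them. Suppose that the data have a density and that, apart from a region of vanishing probability, the cells are definable images of subsets of a cube with bounded volume distortion. Aspect ratios and curvatures are unrestricted. Then $o(n)$ shrinking cells suffice in every dimension *if and only if* the structure is polynomially bounded. By a theorem of Miller (1994), the only obstruction is therefore the exponential function. When it is available, the bound $o(n/\log n)$ is essentially the best possible in dimension at least four. We know of no earlier result that removes the logarithm for general families of curved cells, or that shows it to be necessary for them.

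The positive result has two parts. We first cut each cell into boundedly many pieces, each of which is determined, up to polynomially many choices, by any small portion of itself. We then count disjoint families of such pieces. The count combines the maximum-degree method of Kleitman and Winston (1982) with a second-moment overlap estimate of the kind used by Córdoba (1977).

Section 2 defines the cells and establishes three lemmas on volumes. Section 3 proves an entropy inequality, and Section 4 derives consistency from it. Section 5 constructs inconsistent schemes and completes the dichotomy. Examples are given in Section 6.

## 2 Definable Cells

We write $|E|$ for Lebesgue measure and $\#E$ for cardinality. Let $U=(0,1)^d$ and $q(x,\eta)=x+[-\eta,\eta]^d$. The letters $C$ and $c$ denote positive constants that depend only on the definable families involved and may change from line to line. We write $F\asymp G$ if $cG\le F\le CG$.

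An *o-minimal structure* $\mathcal R$ on the real field is a collection of subsets of the spaces $\mathbb R^k$, called *definable* sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its members in $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph is, and the fibers of a definable set form a *definable family*.

The structure is *polynomially bounded* if every definable $h:\mathbb R\to\mathbb R$ is $O(x^N)$ at $+\infty$ for some $N$. The semialgebraic sets and the globally subanalytic sets are examples. The structure $\mathbb R_{\exp}$ generated by the exponential function is o-minimal (Wilkie (1996)). Miller (1994) proved that every o-minimal structure that is not polynomially bounded contains $\mathbb R_{\exp}$.

We use cylindrical decomposition and the following standard facts; see van den Dries (1998).

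**(F1)** The members of a definable family have boundedly many connected components, and these components form a definable family.

**(F2)** A definable family has finite Vapnik-Chervonenkis dimension. Hence it has at most $(N+1)^C$ traces on $N$ points. Moreover, at most $(2+|G|/\delta)^C$ of its members can lie in a set $G$ and have pairwise symmetric differences of measure at least $\delta$ (Dudley (1978)).

**(F3)** Let $Y^{-\eta}=\{x:q(x,\eta)\subseteq Y\}$. If $Y\subseteq U$ ranges over a definable family, then $|Y\setminus Y^{-\eta}|\le C\eta$. (Erode in one coordinate at a time and apply (F1) on lines.) In particular, if $|Y|\ge\gamma>0$ then $Y$ contains a cube $q(x,c\gamma)$.

**(F4)** If a definable set $S\subseteq\Theta\times\mathbb R^d$ has open fibers, then $\Theta$ is a finite union of definable sets $\Theta'$ such that $S\cap(\Theta'\times\mathbb R^d)$ is open in $\Theta'\times\mathbb R^d$.

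A *family of charts* $\Phi$ is a definable family of injective $C^1$ maps $\phi_t:D_t\to\mathbb R^d$, $t\in\Theta$. Here $D_t\subseteq U$ is open and nonempty, and $J_t=|\det D\phi_t|$ is bounded for each $t$. Put
$$A_t=\phi_t(D_t),\qquad w(t)=\sup_{D_t}J_t .$$
A *curved box* of $\Phi$ is a set $A_t$, possibly enlarged by a Borel null set. Its *distortion* is $w(t)/|A_t|\ge1$. Any image of $U$ under a map with constant Jacobian has distortion one, however thin or twisted it may be.

*From here to the end of Section 4, $\mathcal R$ is polynomially bounded.* We need the preparation theorem of van den Dries and Speissegger (2002).

**Lemma A** *Let $h_0,\dots,h_l\ge0$ be definable functions of $(z,y)\in\mathbb R^k\times\mathbb R$. Then $\mathbb R^{k+1}$ is a finite union of definable sets, on each of which $y\ne\theta(z)$ and*
$$h_i(z,y)\asymp a_i(z)\,|y-\theta(z)|^{\alpha_i},\qquad i=0,\dots,l .$$
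*Here $\theta$, the functions $a_i\ge0$ and the powers $s\mapsto s^{\alpha_i}$ are definable and depend on the set.*

Volumes are not definable in general. The next lemma is a rough analogue of the formula of Comte, Lion and Rolin (2000) for subanalytic sets.

**Lemma 1** *For every definable family $\{E_z\}$, the volume $|E_z|$ is within constant factors of a finite sum of terms*
$$h_0(z)\prod_{i=1}^l\log(2+h_i(z)),\tag{1}$$
*where the $h_i\ge0$ are definable and $h_0$ may take the value $+\infty$.*

**Proof:** The indicator of a definable set has the form (1). It is therefore enough to show that integrating (1) in its last variable $y$ gives such a sum, up to constant factors. The set where $h_0=\infty$ contributes $0$ or $\infty$, according as its fiber is finite or not.

Elsewhere apply Lemma A. Refine to a cylindrical decomposition on whose members $y-\theta$ and all the functions $a_i|y-\theta|^{\alpha_i}-1$ have constant sign. With $s=|y-\theta|$, each band contributes a quantity comparable to $a_0I$, where
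$$I=\int_{s_0}^{s_1}s^{\alpha_0}\ell(s)\,ds,\qquad \ell(s)=\prod_{i=1}^l\log(2+a_is^{\alpha_i}),$$
and $0\le s_0<s_1\le\infty$ are definable. We have $\ell\ge c$ and $\ell(s')\le C\ell(s)(1+|\log(s'/s)|)^l$. Thus divergence of $I$ is a definable condition on $s_0$ and $s_1$.

Suppose that $I<\infty$. If $s_1\le2s_0$, then $I\asymp(s_1-s_0)s_1^{\alpha_0}\ell(s_1)$. Otherwise
$$I\asymp\begin{cases}s_1^{\alpha_0+1}\ell(s_1)&\text{if }\alpha_0>-1,\\ s_0^{\alpha_0+1}\ell(s_0)&\text{if }\alpha_0<-1,\\ \log(2+s_1/s_0)\,\ell(\sqrt{s_0s_1})&\text{if }\alpha_0=-1.\end{cases}$$
In the last case we used that each factor of $\ell$ is comparable to a positive affine function of $\log s$. Such a function never exceeds twice its value at the midpoint of the interval, and is at least half that value on the middle half. All these expressions have the form (1). □

A consequence is that qualitative bounds on volumes improve to polynomial ones.

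**Lemma 2** *Let $E_{z,\sigma}$, $0<\sigma\le1/2$, be a definable family, and let $v(z)>0$ be definable. Suppose that $\sup_z\sup_{\sigma\ge\tau}|E_{z,\sigma}|/v(z)<\infty$ for every $\tau\in(0,1/2]$. Then $|E_{z,\sigma}|\le\sigma^{-C}v(z)$.*

**Proof:** Consider one term (1) in the representation of $|E_{z,\sigma}|/v(z)$. Let $H(\tau)$ be the supremum of $\max_{i\ge0}h_i$ over the set where $\sigma\ge\tau$ and $h_0\ge\tau$. The hypothesis makes $H$ finite. As it is definable and monotone, $H(\tau)\le\tau^{-C}$ on $(0,1/2]$.

If $h_0\ge\sigma$, take $\tau=\sigma$; the term is then at most $\sigma^{-C}\log^l(2+\sigma^{-C})$. If $0<h_0<\sigma$, take $\tau=h_0$; the term is then at most $h_0\log^l(2+h_0^{-C})\le C$. □

**Lemma 3** *Let $F(z,x,\eta)<\infty$, for $x\in U$ and $0<\eta<1$, be the volume function of a definable family. There are definable functions $g_1,\dots,g_N\ge0$ of $(z,x)$ and an integer $C_0\ge1$ such that the sets*
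$$Y(z,\epsilon,b)=\{x\in U:\ b_i\le g_i(z,x)\le\epsilon^{-C_0}b_i\text{ for all }i\},\qquad b\in[0,\infty)^N,$$
*have the following properties for all $z$ and $0<\epsilon\le1/2$.*

*(i) At most $C$ of them cover $U$ up to a set of measure $C\epsilon$.*

*(ii) For each $b$ there are $N$ exceptional intervals of the form $[a,4\epsilon^{-C_0}a]$ such that, if $[\eta',\eta]\subset(0,1)$ meets none of them, then*
$$\sup F(z,\cdot,\cdot)\le(\epsilon\eta')^{-C}\inf F(z,\cdot,\cdot)\quad\text{on }Y(z,\epsilon,b)\times[\eta',\eta].$$

**Proof:** Represent $F$ by Lemma 1, and apply Lemma A in the variable $\eta$ to all the functions $h_i$ that occur. Take a cylindrical decomposition compatible with the resulting sets and with $\{\eta=0\}$. Let the $g_i$ be the indicators of its base cells, the absolute values of its section functions (extended by zero), and the functions $|\theta|$ and $a_i$.

For (i), we claim the following for any definable $g\ge0$ and each $z$. Outside a set of measure $C\epsilon$, the values of $g(z,\cdot)$ lie in at most $C$ intervals $[b,\epsilon^{-C}b]$. To see this, use Lemma A to write $g\asymp a|x_d-\theta|^\alpha$ piecewise, with $a$ and $\theta$ independent of $x_d$. Discard the points with $|x_d-\theta|<\epsilon$. At the remaining points
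$$\epsilon/3\le|x_d-\theta|/(1+|\theta|)\le1 .$$
The claim now follows by induction on $d$, applied to $a(1+|\theta|)^\alpha$. Using it for each $g_i$ gives (i) and determines $C_0$.

For (ii), take the intervals $[b_i/2,\,2\epsilon^{-C_0}b_i]$. Write $Y=Y(z,\epsilon,b)$. The indicators force $\{z\}\times Y$ to lie in one base cell, on which each section function has constant sign. Throughout $Y$, each $g_i$ is either below $\eta'/2$ or above $2\eta$. Hence $\{z\}\times Y\times[\eta',\eta]$ lies in one band. On this set the distance from the last coordinate to $\theta$ varies by a factor of at most $3\epsilon^{-C_0}/\eta'$. Each $h_i$ therefore varies by a factor of at most $(\epsilon\eta')^{-C}$. Since $\log(2+Mh)\le M\log(2+h)$ for $M\ge1$, so does $F$. □

## 3 An Entropy Inequality for Partitions

Locating a single cell of volume $1/m$ takes order $\log m$ bits. The next theorem shows that, at fixed accuracy and distortion, a disjoint family takes only a bounded number of bits per cell.

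**Theorem 1** *Let $\Phi$ be a family of charts definable in a polynomially bounded o-minimal structure. For all $m\ge1$, $\kappa\ge1$ and $0<\epsilon\le1/2$ there is a collection $\mathcal S$ of Borel sets with*
$$\log\#\mathcal S\le Cm\log(\kappa/\epsilon)$$
*and the following property. If $B\subseteq[0,1]^d$ is a union of at most $m$ disjoint curved boxes of distortion at most $\kappa$, then some $S\in\mathcal S$ satisfies $S\subseteq B$ and $|B\setminus S|\le\epsilon$. The constant $C$ depends only on $\Phi$.*

It suffices to prove this for each part of a finite decomposition of $\Theta$. By (F4) and cylindrical decomposition, we may thus assume that $\Theta=(0,1)^p$ with $p\geq1$, that $w$ is continuous, and that $\{(t,y):y\in A_t\}$ is open. For $v>0$ define
$$\rho_v(E)=|\{s\in\Theta:\ w(s)<2v,\ E\subseteq A_s\}| .$$
Our assumptions give $\rho_v(E)>0$ whenever $E\subseteq A_t$ is compact and $w(t)\le v$.

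Apply Lemma 3, with $z=(t,v)$, to
$$F(z,x,\eta)=\rho_v\big(\phi_t(q(x,\eta))\big),$$
where $F=0$ if $q(x,\eta)\not\subseteq D_t$. For $w(t)\le v$ let
$$Y=Y(z,\epsilon,b)\cap\{x\in D_t:\ J_t(x)\ge\epsilon v\}.$$
If $X$ is a connected component of $Y^{-\epsilon}$, we call $\phi_t(X)$ a *$(v,\epsilon)$-piece* of $A_t$. The pieces form a definable family.

Since $J_t\le v$, Lemma 3(i), (F1) and (F3) show that
$$\text{at most }C\text{ pieces of }A_t\text{ cover it up to measure }C\epsilon v.\tag{2}$$

For $w(s)\le v$ and $0<\sigma\le1/2$, let $G(s,v,\sigma)$ be the union of all $(v,\epsilon)$-pieces $\phi_t(X)$, over all $t$ and all $\epsilon\in[\sigma,1/2]$, such that $\phi_t(q(x,\sigma))\subseteq A_s$ for some $x\in X$.

**Lemma 4** $|G(s,v,\sigma)|\le\sigma^{-C}v$.

**Proof:** The sets $G$ form a definable family and decrease in $\sigma$. By Lemma 2 it is enough to bound $|G|/v$ by a finite quantity depending only on $\sigma$ and $\Phi$.

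Let $c_1\in(0,1)$ be the constant of (F3) for the sets $q(x,\eta)\cap\phi_t^{-1}(A_{s'})$. Define
$$\eta_0=\sigma,\qquad\gamma_k=\tfrac12\sigma\eta_k^d,\qquad\eta_{k+1}=\tfrac15c_1\sigma^{C_0}\gamma_k .$$
An exceptional interval of Lemma 3 meets at most two of the windows $[\eta_{k+1},\eta_k]$. So for every piece, some window with $0\le k\le2N$ meets none of them. It suffices to treat the pieces having a given such $k$. Write $\gamma=\gamma_k$. Let $\mathcal E$ be the collection of sets $E=\phi_t(q(x,\eta_k))$, $x\in X$, that arise from these pieces. For $E\in\mathcal E$ put
$$\Sigma(E)=\{s'\in\Theta:\ w(s')<2v,\ |A_{s'}\cap E|\ge\gamma v\}.$$

If $s'\in\Sigma(E)$, then $q(x,\eta_k)\cap\phi_t^{-1}(A_{s'})$ has measure at least $\gamma$. It therefore contains a cube $q(y,\eta_{k+1})$ with $y\in Y\cap\eta_{k+1}\mathbb Z^d$. Summing over $y$ and using Lemma 3(ii),
$$|\Sigma(E)|\le\sum_yF(z,y,\eta_{k+1})\le M\rho_v(E),\tag{3}$$
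where $M$ depends only on $\sigma$ and $\Phi$.

Suppose that $E,E'\in\mathcal E$ and $|E\cap E'|\ge\gamma v$. The parameters counted by $\rho_v(E')$ belong to $\Sigma(E)$, and those counted by $\rho_v(E)$ belong to $\Sigma(E')$. Two applications of (3) give
$$0<|\Sigma(E)|\le M\rho_v(E)\le M|\Sigma(E')|\le M^2\rho_v(E').$$
Thus $E'$ is contained in the set $E^*$ of points that belong to $A_{s'}$ for at least a fraction $M^{-2}$ of the $s'\in\Sigma(E)$. By Fubini's theorem and Markov's inequality, $|E^*|\le2M^2v$.

Let $\mathcal E_0$ consist of the members of $\mathcal E$ contained in $A_s$. Let $\mathcal E_{j+1}$ consist of those that overlap a member of $\mathcal E_j$ in measure at least $2\gamma v$. We claim that all members of $\mathcal E_j$ lie in one set of measure at most $V_jv$, where
$$V_0=1,\qquad V_{j+1}=2M^2(2+V_j/\gamma)^C .$$
Indeed, by (F2) a maximal $\gamma v$-separated subfamily of $\mathcal E_j$ has at most $(2+V_j/\gamma)^C$ members. Each member of $\mathcal E_{j+1}$ overlaps one of them, say $E$, in measure at least $\gamma v$, and so lies in $E^*$.

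Finally, let $\phi_t(X)$ be one of the pieces under consideration. If $x,x'\in X$ and $\|x-x'\|_\infty\le\eta_k$, the corresponding members of $\mathcal E$ overlap in measure at least $\sigma v\eta_k^d=2\gamma v$. As $X$ is connected, a grid of side $\eta_k/2$ shows that any two of its points are joined by at most $j=\lceil C\eta_k^{-d}\rceil$ such steps. The piece is therefore covered by the members of $\mathcal E_j$. □

We next replace the pieces by a finite collection of sets that approximate them from within. Inner approximation preserves disjointness.

**Lemma 5** *There is a constant $\beta\ge2$ such that, for all $v>0$ and $0<\epsilon\le1/2$, some finite collection $\mathcal V$ of Borel subsets of $[0,1]^d$, with measures in $[\epsilon v,v]$, has the following properties.*

*(i) Each $A_t\subseteq[0,1]^d$ with $w(t)\le v$ is covered, up to measure $C\epsilon v$, by at most $C$ members of $\mathcal V$ that it contains.*

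*(ii) For $B\in\mathcal V$ and $0<\eta\le1$, at most $(\epsilon\eta)^{-\beta}$ sets $B'\in\mathcal V$ satisfy $|B\cap B'|\ge\eta v$.*

**Proof:** Let $\mathcal N$ be a maximal $\epsilon v$-separated family of $(v,\epsilon)$-pieces contained in $[0,1]^d$. It is finite by (F2). Fix a representation $Q=\phi_s(X)$ of each $Q\in\mathcal N$.

For a piece $P$, let $Q[P]$ be the image under $\phi_s$ of the union of the cubes $q(y,\epsilon)$, $y\in\epsilon\mathbb Z^d$, that lie in $\phi_s^{-1}(P\cap Q)$. By (F3), $Q[P]$ covers $P\cap Q$ up to measure $C\epsilon v$. By (F2), each $Q$ gives rise to at most $\epsilon^{-C}$ different sets $Q[P]$. Let $\mathcal V$ consist of those sets $Q[P]$ whose measure is at least $\epsilon v$. Then (i) follows from (2).

For (ii), let $B\subseteq A_s$ with $w(s)\le v$, and let $B'$ arise from $Q'=\phi_t(X')\in\mathcal N$. If $|B\cap B'|\ge\eta v$, then $X'\cap\phi_t^{-1}(A_s)$ has measure at least $\eta$, so it contains a cube $q(x,c\eta)$. Hence $Q'\subseteq G(s,v,\min(\epsilon,c\eta))$. By Lemma 4 and (F2) there are at most $(\epsilon\eta)^{-C}$ such $Q'$, and each gives at most $\epsilon^{-C}$ sets $B'$. □

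**Lemma 6** *The number of subfamilies of $\mathcal V$ consisting of at most $m$ pairwise disjoint sets is at most $\exp\{Cm\log(1/\epsilon)+C/v\}$.*

**Proof:** Let $\mathcal W\subseteq\mathcal V$ have $N\ge1$ members. By the Cauchy-Schwarz inequality on $[0,1]^d$,
$$\sum_{B,B'\in\mathcal W}|B\cap B'|\ge(N\epsilon v)^2 .$$
So some $B\in\mathcal W$ has $\sum_{B'}|B\cap B'|\ge N\epsilon^2v^2$. Suppose that $D$ of these overlaps are positive, counting $B'=B$. By Lemma 5(ii), the $i$-th largest is at most $v\epsilon^{-1}i^{-1/\beta}$. Their sum is thus at most $2v\epsilon^{-1}D^{1-1/\beta}$, and
$$D\ge D_N:=\big\lceil(N/N_0)^{\beta/(\beta-1)}\big\rceil,\qquad N_0=2/(\epsilon^3v).\tag{4}$$

Fix an integer $k>\beta$. Put $\lambda=\epsilon^{3k}$ and $a_N=k\lambda^{1/k}D_N^{-1+1/k}$. The sequence $a_N$ is nonincreasing, and
$$a_N(1+a_N)^{D_N-1}\ge\lambda.\tag{5}$$
For $D_N<k$ this holds because $a_N\ge\lambda$. Otherwise the left side is at least $\binom{D_N-1}{k-1}a_N^k\ge(D_N/k)^{k-1}a_N^k=k\lambda$.

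Let $Z(\mathcal W)=\sum\lambda^{\#\mathcal I}$, the sum being over the pairwise disjoint subfamilies $\mathcal I$ of $\mathcal W$. We show by induction that $Z(\mathcal W)\le\prod_{i\le N}(1+a_i)$. Separate the subfamilies that omit $B$ from those that contain it. By (4) and (5),
$$Z(\mathcal W)\le\prod_{i<N}(1+a_i)+\lambda\prod_{i\le N-D_N}(1+a_i)\le(1+a_N)\prod_{i<N}(1+a_i).$$
Since $\frac{\beta}{\beta-1}\cdot\frac{k-1}{k}>1$, we obtain
$$\log Z(\mathcal V)\le\sum_{i\ge1}a_i\le C\lambda^{1/k}N_0\le C/v .$$
The number in question is at most $\lambda^{-m}Z(\mathcal V)$. □

**Proof of Theorem 1:** The boxes $A_t$ that make up $B$ satisfy $\sum w(t)\le\kappa$. Let $v_k=2^k\kappa/m$, and assign each box to the least $k\ge0$ with $w(t)\le v_k$. Class $k$ has at most $2^{1-k}m$ members, so it is empty if $2^k>2m$.

Apply Lemma 5 with $v_k$ and $\epsilon_k=c\,2^{-k}\epsilon/\kappa$. If $c$ is small, each box of class $k$ is covered up to measure $\epsilon/m$ by at most $C$ members of the resulting collection, all contained in the box. Number these members within each box. Those bearing the same number are disjoint, and Lemma 6 counts the families they can form.

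Let $S$ be the union of all the chosen sets. Then $S\subseteq B$ and $|B\setminus S|\le\epsilon$. The logarithm of the number of possible $S$ is at most
$$C\sum_{k\ge0}\Big(2^{-k}m\log(1/\epsilon_k)+1/v_k\Big)\le Cm\log(\kappa/\epsilon).\qquad\square$$

**Corollary 1** *Let $\Phi$ be as in Theorem 1. Let $\mathcal A$ be the family of all partitions of $[0,1]^d$ into at most $m$ curved boxes of distortion at most $\kappa$. If $\mu$ is a distribution on $[0,1]^d$ with density at most $K$, and $\mu_n$ is the empirical distribution of $n$ independent observations, then*
$$\mathbb E^*\sup_{\pi\in\mathcal A}\sum_{A\in\pi}|\mu_n(A)-\mu(A)|\le C\sqrt{\frac{m\log(2\kappa K)}{n}},$$
*where $\mathbb E^*$ denotes outer expectation.*

**Proof:** As in Lemma 1 of Lugosi and Nobel (1996), the sum equals twice the largest deviation over unions of cells. Apply Theorem 1 to such a union and to its complement. This covers the indicators of all unions by at most $\exp\{Cm\log(2\kappa K/\tau^2)\}$ brackets of $L_2(\mu)$-size $\tau$, for each $\tau\le1$. By the bracketing inequality (van der Vaart and Wellner (1996), Theorem 2.14.2), the expected supremum is at most
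$$Cn^{-1/2}\int_0^1\sqrt{1+m\log(2\kappa K/\tau^2)}\,d\tau .\qquad\square$$

**Remark:** For $2\le m\le n$, a single fixed partition into $m$ equally probable cells already has expected deviation of order $\sqrt{m/n}$. For bounded $\kappa$ and $K$, letting the data choose the partition thus costs only a constant factor.

## 4 Histogram Density Estimation and Classification

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. in $\mathbb R^d\times\{1,\dots,M\}$, and let $X$ have distribution $\mu$ with density $f$. A *partitioning scheme* assigns measurably to the first $n$ observations a finite Borel partition $\pi_n$ of $\mathbb R^d$. The cell containing $x$ is denoted by $\pi_n[x]$.

The density estimate is $f_n(x)=\mu_n(\pi_n[x])/|\pi_n[x]|$, taken to be zero on cells of zero or infinite volume. The rule $g_n$ takes a majority vote in each cell. Its conditional error probability is $L(g_n)$, and $L^*$ is the Bayes risk.

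Given $\Phi$ and numbers $\kappa_n\ge1$, we use the following shrinking cell condition.

**(S)** For every $\gamma>0$, with probability one,
$$\mu\{x:\ \pi_n[x]\text{ is a curved box of distortion at most }\kappa_n\text{ and diameter at most }\gamma\}\to1 .$$

Suppose that all cells but one are curved boxes of distortion at most $\kappa_n$. Then (S) is equivalent to the shrinking cell condition in Theorem 1 of Lugosi and Nobel (1996), because a set of small diameter has small probability.

**Theorem 2** *Let $\Phi$ be definable in a polynomially bounded o-minimal structure, and let $X$ have a density. Suppose that $\pi_n$ has at most $m_n$ cells, that (S) holds, and that*
$$n^{-1}m_n\log(2\kappa_n)\to0 .$$
*Then $\int|f_n-f|\to0$ and $L(g_n)\to L^*$ with probability one.*

**Proof:** Let $\nu^k(B)=\mathbb P\{X\in B,\ Y=k\}$, and let $\nu_n^k$ be its empirical version. Fix $\epsilon>0$. Choose a cube $Q_0$ with $\mu(Q_0)>1-\epsilon$, and a cube $Q$ containing all points within distance one of $Q_0$.

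Apply Theorem 1, rescaled to $Q$, with an accuracy so small that the uncovered sets have $\mu$-measure at most $\epsilon$. This gives non-random collections $\mathcal S_n$ with $\log\#\mathcal S_n=o(n)$. By Hoeffding's inequality and the Borel-Cantelli lemma,
$$\max_k\max_{S\in\mathcal S_n}|\nu_n^k(S)-\nu^k(S)|\to0\quad\text{a.s.}$$

Let $B$ be any union of cells of $\pi_n$. Those of its cells that meet $Q_0$ and are counted in (S) with $\gamma=1$ lie in $Q$. Hence $B$ contains some $S\in\mathcal S_n$ with $\mu(B\setminus S)\le2\epsilon+o(1)$, uniformly in $B$. Therefore
$$\nu^k(B)-\nu_n^k(B)\le\mu(B\setminus S)+\nu^k(S)-\nu_n^k(S)\le2\epsilon+o(1).$$
The numbers $\nu^k(A)$ and $\nu^k_n(A)$ each sum to one over $k$ and $A\in\pi_n$. As $\epsilon$ is arbitrary,
$$\sum_k\sum_{A\in\pi_n}|\nu_n^k(A)-\nu^k(A)|=2\sum_k\max_B\big(\nu^k(B)-\nu_n^k(B)\big)\to0\quad\text{a.s.}\tag{6}$$

The remaining step is that of Lugosi and Nobel (1996, proofs of Theorems 1 and 2). The error $\int|f_n-f|$ is at most the left side of (6) plus the $L_1$ distance between $f$ and its cell averages. The excess risk is at most the left side of (6) plus the sum of the $L_1(\mu)$ distances between the *a posteriori* probabilities and their $\mu$-averages over cells. By (S), these distances tend to zero for continuous functions of compact support. Since averaging is a contraction, they tend to zero for all integrable functions. □

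## 5 Inconsistent Partitioning Schemes

We now show that neither polynomial boundedness nor the dependence on $\kappa_n$ can be removed from Theorem 2.

**Theorem 3** *Let $d\ge4$, and let $X$ be uniform on $[0,1]^d$. There are a family of charts $\Phi_1$ definable in $\mathbb R_{\exp}$ and a semialgebraic family $\Phi_2$ with the following property. Let $m_n$ be positive integers, and assume either that*

*(i) $\Phi=\Phi_1$, $\kappa_n=1$ and $n^{-1}m_n\log n\to\infty$, or that*

*(ii) $\Phi=\Phi_2$, $\kappa_n\to\infty$, $\kappa_n\le\log n$ for large $n$, and $n^{-1}m_n\log\kappa_n\to\infty$.*

*Then some scheme with at most $m_n$ cells, all but one of them curved boxes, satisfies (S) and has $\liminf\int|f_n-f|>0$ almost surely. For a suitable binary label independent of $X$, another such scheme has $\liminf L(g_n)>L^*$ almost surely.*

The cells will be tubes in a switching network. A tube has only a few parameters, but successive digits of these parameters set successive switches. The underlying device is the classical shadowing of pseudo-orbits of a hyperbolic toral automorphism.

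**Proof:** *The network.* Let $\Lambda=\{(a+b\sqrt2,\,a-b\sqrt2):a,b\in\mathbb Z\}$. For $y\in\mathbb R^2$ put
$$H_uy=(e^uy_1,e^{-u}y_2),\qquad\|y\|_u=\|H_uy\|_\infty .$$
Every nonzero $y\in\Lambda$ has $|y_1y_2|\ge1$, so $\|y\|_u\ge1$ for all $u$.

Let $T$ be a large multiple of $2\log(3+2\sqrt2)$, so that $H_{T/2}\Lambda=\Lambda$. Let $r\ge1$ be an integer and put $\ell=(r+1)T$. The *sites* are the points of
$$\Xi=\Lambda\cap\big([0,2]\times[0,2e^\ell]\big).$$
Applying $H_{\ell/2}$ shows that $\#\Xi\asymp e^\ell$, and that at least $ce^\ell$ sites lie in $[0,1]\times[0,e^\ell]$.

For $1\le j\le r$ let $z_j=(e^{-jT},e^{jT})\in\Lambda$. The graph joining sites that differ by $z_j$ is a union of paths and has at least $ce^\ell$ edges. Fix a matching $\mathcal M_j$ containing at least half of them.

A *route* is a sequence of sites $x_0,\dots,x_r$ in which $x_j$ is either $x_{j-1}$ or its partner in $\mathcal M_j$. Thus $x_j-x_{j-1}=\xi_jz_j$ with $\xi_j\in\{0,\pm1\}$. Its *center* $p$ has the first coordinate of $x_r$ and the second coordinate of $x_0$, so
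$$p-x_j=\Big(\sum_{i>j}\xi_ie^{-iT},\ -\sum_{i\le j}\xi_ie^{iT}\Big).\tag{7}$$
Hence, during *stage* $j$, that is for $jT\le u\le(j+1)T$,
$$\|p-x_j\|_u\le2\max\big(e^{u-(j+1)T},\,e^{jT-u}\big).\tag{8}$$
The *tube* of the route is $\{(u,y):0<u<\ell,\ \|y-p\|_u<\delta\}$.

A *routing* specifies, for each $j$, which pairs of $\mathcal M_j$ are exchanged. It determines $\#\Xi$ routes that occupy every site once at every stage.

*Disjointness.* We claim that the tubes of a routing are disjoint if $\delta$ is a small absolute constant. Consider two of its routes, with centers $p$ and $p'$. If $u$ is at distance at least $3$ from $T\mathbb Z$, then (8) gives $\|p-p'\|_u\ge1-4e^{-3}$.

Suppose instead that $|u-jT|\le3$, and set $x_{-1}=x_0$ and $\xi_0=\xi_{r+1}=0$. By (7), $H_{jT}(p-p')$ is within $4e^{-T}$ of
$$H_{jT}(x_{j-1}-x'_{j-1})+(\xi_j-\xi_j',\,0).$$
This point belongs to the fixed closed set $(\Lambda\setminus\{0\})+\{0,\pm1,\pm2\}\times\{0\}$. That set omits the origin, because nonzero lattice points have nonzero second coordinate. So $\|p-p'\|_u\ge c$ for large $T$, which proves the claim.

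*Cores.* Let $\tau=2e^{-\sqrt T}$. The *core* of site $x$ at stage $j$ is
$$\{(u,y):\ jT+\sqrt T<u<(j+1)T-\sqrt T,\ \|y-x\|_u<\delta-\tau\}.$$
The cores are disjoint and have equal volumes. By (8), each tube contains the $r+1$ cores along its route.

Let $\Omega$ be the union of the tubes of all routes, of which there are at most $Ce^{2\ell}$. It lies in a rectangle of volume $C\ell e^\ell$, and the cores have total volume at least $c\ell e^\ell$. When $u$ is farther than $\sqrt T$ from $T\mathbb Z$, every $(u,y)\in\Omega$ has $\|y-x\|_u<\delta+\tau$ for some site $x$. The cores therefore fill all but a fraction $CT^{-1/2}$ of $\Omega$.

*The two families.* We map $\Omega\times(0,1)^{d-3}$ into $U$ by a map $\Psi$ with constant Jacobian. In case (i), $\Psi$ is a translation and a rescaling of the coordinates. In case (ii), we first replace $u$ by $s=e^u$ and divide the last coordinate by $s$, and then translate and rescale. The image $\Omega'$ has volume $\omega\ge c$ in case (i), and $\omega\ge ce^{-\ell}$ in case (ii).

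The boxes will be homothetic copies of the sets $\Psi(\text{tube}\times(0,1)^{d-4}\times(a,b))$. Parametrize such a set affinely in its first coordinate, and affinely on each rectangular cross-section. In case (i) this gives a family $\Phi_1$ that is definable in $\mathbb R_{\exp}$ and has constant Jacobians. In case (ii) the defining inequalities, before rescaling, are
$$1<s<e^\ell,\qquad|y_1-p_1|<\delta/s,\qquad|y_2-p_2|<\delta s,\qquad a<sx_d<b .$$
Treating $e^\ell$ as a parameter gives a semialgebraic family $\Phi_2$. Its Jacobians are proportional to $1/s$, so the distortion is at most $e^\ell$.

*Filling the cube.* Let $N=\lceil e^{4\ell}\rceil$. By (F3), applied to the complement of the image of each tube, the grid cubes of side $1/N$ that meet $\Omega'$ have total volume at most
$$\omega+Ce^{2\ell}/N\le\omega(1+Ce^{-\ell}).$$
Divide $U$ into $N^d$ cubes and put a homothetic copy of $\Omega'$ in each. Subdivide each cube in the same way, and repeat in the subcubes that miss its copy. Stop after $\lceil\omega^{-1}\log T\rceil$ rounds. The copies are disjoint, have diameter at most $\sqrt d/N$, and cover volume at least $1-Ce^{-\ell}-1/T$.

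In every copy, the image of each set $\text{core}\times(0,1)^{d-3}$ has volume at least $\exp(-C\ell\omega^{-1}\log T)$. Take $r=\lceil n/m_n\rceil$. Then $r=o(\log n)$ in case (i), and $r=o(\log\kappa_n)$ in case (ii). We may therefore let $T=T_n\to\infty$ so slowly that, for large $n$,
$$C\ell\omega^{-1}\log T\le\log n,$$
and also $e^\ell\le\sqrt{\kappa_n}$ in case (ii).

In each copy, cut the last factor $(0,1)$ into equal intervals so that the sliced cores have volume between $1/n$ and $2/n$. From now on these slices are called cores, and each slice of each copy is a separate network. The cores are non-random and have total volume $1-o(1)$.

Choose one routing in every network, and let the complement of the resulting tubes be one further cell. Each tube has volume at least $(r+1)/n$, so there are at most $m_n$ cells. Condition (S) holds however the routings are chosen.

*Choosing the routings.* Let $W_i\in\{-1,1\}$ be i.i.d. marks, independent of the $X_i$. The *score* of a set $B$ is $W(B)=\sum_{i\le n:\,X_i\in B}W_i$. Let
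$$Z_n=n^{-1}\max_S\big(W(S)-n|S|\,\mathbb EW_1\big),$$
where $S$ ranges over the unions of the cores of a set of tubes, in any choice of routings. We claim that
$$\liminf Z_n\ge c_2\quad\text{a.s.},\tag{9}$$
where $c_2\in(0,1)$ does not depend on the law of the marks.

First let the sample size be Poisson with mean $n$. The scores of the cores are then independent, and identically distributed within a network. At stage $0$, color each route red or blue by a fair coin. At stage $j$, whenever a pair of $\mathcal M_j$ receives one route of each color, send the red route to the core with the larger score, breaking ties at random. Make no other exchanges.

By symmetry and induction, each site is red with probability $1/2$ at each stage. The color of $x$ at stage $j-1$ depends only on variables at stages before $j$ and at the sites $x+\sum_{i<j}\xi_iz_i$, $\xi_i\in\{0,\pm1\}$. For the two members of a pair in $\mathcal M_j$ these sets of sites are disjoint, since $e^{jT}>2\sum_{i<j}e^{iT}$. The pair therefore receives different colors with probability $1/2$, independently of the scores at stage $j$.

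In that event, the expected centered score of the red core is half the expected absolute difference of the two scores. This is at least $c$, because with probability at least $c$ the two cores together contain exactly one point. All other red cores have expected centered score zero. The number of pairs, over all stages and networks, is at least $cn$. Taking $S$ to be the union of the red cores gives $\mathbb EZ_n\ge c$.

Adding or removing one observation changes $Z_n$ by at most $1/n$. Returning to sample size $n$ thus changes the expectation by at most $n^{-1/2}$. The bounded differences inequality and the Borel-Cantelli lemma now give (9).

The scheme selects routings that attain $Z_n$. Let $B$ be the union of the tubes whose cores form the maximizing set $S$.

*Density estimation.* Take $W_i=1$. Then
$$\int|f_n-f|\ge\mu_n(B)-\mu(B)\ge Z_n-o(1).$$

*Classification.* Let the marks be the labels, with $\mathbb P\{W_1=1\}=1/2-c_2/4$. Almost surely only $o(n)$ observations fall outside the cores. By (9), $W(B)\ge(c_2/2-o(1))n$. So the cores of the tubes with positive score eventually contain at least $c_2n/4$ observations.

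There are at most $2^n$ unions of cores. One of volume at most $\theta$ contains $c_2n/4$ or more observations with probability at most $2^n\theta^{c_2n/4}$. For a small fixed $\theta$, it follows that the tubes with positive score eventually have total volume greater than $\theta$. On these tubes $g_n$ selects the less likely class, so $L(g_n)-L^*\ge c_2\theta/2$. □

Theorems 2 and 3 combine to give the main result.

**Theorem 4** *For an o-minimal structure $\mathcal R$ on the real field, the following are equivalent.*

*(i) $\mathcal R$ is polynomially bounded.*

*(ii) In every dimension, for every definable family of charts and every density, each scheme with $o(n)$ cells that satisfies (S) with bounded $\kappa_n$ gives strongly $L_1$-consistent density estimates.*

*(iii) Under the same conditions, and for every conditional distribution of the label, each such scheme gives strongly risk consistent classification rules.*

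**Proof:** Theorem 2 shows that (i) implies (ii) and (iii). If (i) fails, then $\Phi_1$ is definable in $\mathcal R$ by Miller's theorem. Theorem 3(i), with $m_n$ of order $n/\sqrt{\log n}$, then contradicts both (ii) and (iii). □

**Remark:** In any o-minimal structure, (F2) shows that partitions into $m$ curved boxes and one further cell divide $n$ points in at most $(n+1)^{Cm}$ ways. The theorems of Lugosi and Nobel (1996) thus give consistency when the cells shrink and $m_n\log n/n\to0$. By Theorem 3(i), this leaves only the borderline order $n/\log n$ undecided.

**Remark:** The partitions of Theorem 3 have one cell, of vanishing probability, that is not a curved box. We do not know whether exact tilings can be inconsistent. Nor do we decide whether Theorem 3 extends to dimensions two and three.

## 6 Applications

Throughout this section $X$ has a density. The cells are said to shrink if $\mu\{x:\operatorname{diam}(\pi_n[x])>\gamma\}\to0$ almost surely for every $\gamma>0$.

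### 6.1 Minimum cell size

Breiman *et al.* (1984) considered polytopes with a bounded number of faces, each containing at least $k_n$ observations, and required $k_n/\log n\to\infty$. For tree-structured partitions, Lugosi and Nobel (1996) removed the bound on the number of faces and kept the logarithm. For data with a density and shrinking cells, Theorem 2 allows the opposite trade.

By John's theorem, a bounded polytope $A$ with nonempty interior lies in a parallelepiped of volume at most $C|A|$. It is therefore a curved box of bounded distortion, with an affine chart. When the number of faces is bounded, these charts form a semialgebraic family. Since $m_n\le n/k_n$, the condition $k_n\to\infty$ suffices.

### 6.2 Curved meshes

Let the cells be images of the cube, or of the standard simplex, under injective polynomial maps of degree at most $r$. These charts form a semialgebraic family. Their Jacobian determinants lie in a finite-dimensional space of polynomials, on which the supremum norm and the $L_1$ norm are equivalent. The distortion is therefore bounded in terms of $d$ and $r$ alone.

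Consequently, any scheme with $o(n)$ shrinking cells of this kind, and one further cell, is consistent. The coefficients of every cell may be fitted to the labeled data in any way. Neighboring cells need not meet face to face, and no shape regularity is required.

### 6.3 Cells in learned coordinates

Let each cell have its own chart, composed of a fixed number of invertible affine maps and coupling maps
$$(x,y)\mapsto\big(x,\ \operatorname{diag}(a(x))\,y+b(x)\big),\qquad\prod_ia_i(x)=1 .$$
These are the volume-preserving versions of the layers of Dinh, Sohl-Dickstein and Bengio (2017). All such images of $U$ have distortion one.

Suppose that $a$ and $b$ are $C^1$ and are computed by networks of fixed architecture with piecewise polynomial or rational activations. Then, by Theorem 2, condition (S) and $o(n)$ cells suffice for consistency, with no bound on the weights. By contrast, the charts of $\Phi_1$ consist of one coupling map with $a(x)=(e^{-x},e^x)$ between two affine maps. With this exponential parametrization and $d\ge4$, consistency can fail as soon as the number of cells exceeds $n/\log n$ by a factor tending to infinity.
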